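\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{\bf Exact conditions for semi-convergence of the EPSS method for singular generalized saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Masoudi and Salkuyeh (arXiv:1911.10757) proved semi-convergence of the extended positive definite and skew-Hermitian splitting (EPSS) method under a hypothesis involving the eigenvalues of the iteration matrix. We replace this hypothesis by a necessary and sufficient rank condition on the data, valid for every splitting $\cA=\cP+\cS$ into two positive semidefinite matrices. For shift matrices $\alpha Q$, it follows that the method fails either for all $\alpha>0$ or for at most $\binom{k+1}{2}-\binom{k_0+1}{2}$ values of $\alpha$, where $k$ and $k_0$ are the nullities of $\cP+\cP^*$ and $\cA$. The first alternative is impossible if $Q^{-1}\cA$ has no nonzero imaginary eigenvalue, and the bound is attained for all $k>k_0\ge0$. For saddle point problems with a positive definite $(1,1)$-block and a nonzero constraint block, every EPSS splitting is semi-convergent for almost all shift matrices. For a positive definite $(1,1)$-block we also determine the shift matrices that work for all EPSS splittings.

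\section{Introduction}

We are concerned with the consistent linear system
\begin{equation}\label{saddle}
\cA u=\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}u=b,
\end{equation}
in which $A\in\CC^{n\times n}$ is positive definite, $C\in\CC^{m\times m}$ is positive semidefinite, and neither has to be Hermitian. The rank of $B\in\CC^{m\times n}$ is arbitrary, so $\cA$ may be singular. The survey \cite{BGL05} describes how such systems arise in incompressible flow and in optimization.

Many solvers for \eqref{saddle} alternate between two parts of $\cA$, following Peaceman and Rachford \cite{PR}. Examples are the Hermitian and skew-Hermitian splitting (HSS) method \cite{BGN,BG}, the positive definite and skew-Hermitian splitting method \cite{BGLY}, and its extension EPSS \cite{MS1}. For HSS, necessary and sufficient conditions were obtained by Bai, Golub and Li \cite{BGL07} for nonsingular positive semidefinite systems and by Bai \cite{Bai10} for singular ones. Semi-convergence is also known for other particular splittings; see, for instance, \cite{SR,AS}.

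For an arbitrary EPSS splitting, Masoudi and Salkuyeh \cite[Theorem 1]{MS2} proved semi-convergence when, in the notation of Section 2,
\begin{equation}\label{old}
r^*(P_\beta-B_SP_\alpha^{-1}B_P^*+C_SP_\beta^{-1}C_P)r\ne\frac{1+\lambda}{1-\lambda}\,r^*Cr
\quad\text{for all }0\ne r\in\nul(C+C^*).
\end{equation}
Here $\lambda\neq1$ stands for an eigenvalue of modulus one of the iteration matrix. To use \eqref{old} without knowing the spectrum, one imposes it for all $\lambda\ne1$ on the unit circle, and in this form it is only sufficient. The same authors later considered splittings of a nonsingular matrix into two positive semidefinite parts \cite{MS3}. They gave several sufficient conditions for convergence, and a necessary and sufficient condition expressed through the eigenvectors of the iteration matrix \cite[Theorem 3.2]{MS3}. These results do not tell us how often the method actually fails.

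In this article we answer that question. Theorem \ref{exact} characterizes semi-convergence by the rank of one linear map formed from the data, with no eigenvalue or eigenvector in the condition. It covers all splittings of a singular or nonsingular matrix into two positive semidefinite parts. Theorem \ref{finite} shows that if the method works for one shift on a ray $\{\alpha Q:\alpha>0\}$, then it works for all but finitely many, and it gives the largest possible number of exceptions. Theorem \ref{generic} shows that for \eqref{saddle} with $B\ne0$, hypothesis \eqref{old} can be omitted for almost all shift matrices. Theorem \ref{allsplit} identifies the shifts that work for every EPSS splitting. Theorem \ref{allshift} identifies the splittings that work for every shift, in the case where $C$ is Hermitian and only $B$ is split.

We eliminate the unknown eigenvalue by restricting a Kronecker commutator to symmetric tensors. This device comes from rectangular multiparameter eigenvalue problems; see \cite{HKP}, where it is attributed to Alsubaie, and \cite{GAJ}. In that theory, $\binom{k+1}{2}$ is the number of complex eigenvalues of a generic $(k+1)\times k$ linear two-parameter problem \cite{SS}. Our pencils need not be generic, so we prove the version that we use.

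A square matrix $M$ is called positive definite (PD) or positive semidefinite (PSD) when $M+M^*$ is Hermitian positive definite (HPD) or Hermitian positive semidefinite (HPSD), respectively. We write $M^T$ for the transpose without conjugation, $\sigma(M)$ for the spectrum, $\|\cdot\|$ for the Euclidean norm, and $[x;y]$ for $x$ stacked on $y$. An imaginary number is an element of $i\mathbb R$.

\section{Semi-convergence of the EPSS iteration method}

An \emph{EPSS splitting} of \eqref{saddle} is a splitting $\cA=\cP+\cS$ with $\cS$ skew-Hermitian. It is used with a block diagonal shift matrix $\Sigma$, and we write
\begin{equation}\label{blocks}
\cP=\begin{bmatrix}A_P&B_P^*\\-B_P&C_P\end{bmatrix},\qquad
\cS=\begin{bmatrix}A_S&B_S^*\\-B_S&C_S\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}P_\alpha&0\\0&P_\beta\end{bmatrix},
\end{equation}
where $P_\alpha$ and $P_\beta$ are HPD. The iteration is
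\begin{equation}\label{iter}
\begin{cases}
(\Sigma+\cP)u^{j+1/2}=(\Sigma-\cS)u^j+b,\\
(\Sigma+\cS)u^{j+1}=(\Sigma-\cP)u^{j+1/2}+b,
\end{cases}
\end{equation}
and its iteration matrix is $\Gamma=(\Sigma+\cS)^{-1}(\Sigma-\cP)(\Sigma+\cP)^{-1}(\Sigma-\cS)$.

Much of the analysis needs no block structure. By the \emph{general setting} we mean that $\cA=\cP+\cS$ with $\cP$ and $\cS$ PSD, that $\Sigma$ is any HPD matrix, and that $b\in\ran(\cA)$. We put
\[
\cH_P=\cP+\cP^*,\qquad \cH_S=\cS+\cS^*,\qquad T=\Sigma+\cS\Sigma^{-1}\cP,\qquad \cK=\nul(\cH_P),
\]
and
\begin{equation}\label{D}
k=\dim\cK,\qquad k_0=\dim\nul(\cA),\qquad D=\binom{k+1}{2}-\binom{k_0+1}{2}.
\end{equation}
For an EPSS splitting of \eqref{saddle}, $\cH_S=0$ and $\cK=\{[0;r]:r\in\nul(C+C^*)\}$. In that case $D$ does not depend on the splitting.

\begin{definition}
The method \eqref{iter} is semi-convergent if, for each $u^0$, the sequence $u^j$ tends to a solution of $\cA u=b$. Otherwise we say that it fails.
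\end{definition}

\begin{lemma}[\cite{BP}]\label{standard}
The method \eqref{iter} is semi-convergent if and only if $\rank(I-\Gamma)^2=\rank(I-\Gamma)$ and every $\lambda\in\sigma(\Gamma)\setminus\{1\}$ satisfies $|\lambda|<1$.
\end{lemma}

\begin{lemma}\label{basic}
In the general setting the following statements hold.
\begin{enumerate}
\item If $\cA z=0$ and $z\ne0$, then $\cH_Pz=\cH_Sz=\cA^*z=0$ and $z^*Tz>0$.
\item The method fails if and only if $Tv=\tau\cA v$ for some $v\ne0$ and some imaginary $\tau$.
\item If $Tv=\tau\cA v$ with $\tau\in\CC$, and $w=\Sigma^{-1}\cP v-\tau v$, then
\begin{equation}\label{energy}
2\,\Re(\tau)\,v^*(\Sigma+\cP^*\Sigma^{-1}\cP)v=w^*\cH_Sw+(1+|\tau|^2)\,v^*\cH_Pv .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply $\cA,\cP,\cS,\Sigma$ on both sides by $\Sigma^{-1/2}$, and multiply $z,v,w$ by $\Sigma^{1/2}$. This changes $\Gamma$ by a similarity and preserves all three statements. So we may assume $\Sigma=I$.

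1. From $\cA z=0$ we get $z^*(\cH_P+\cH_S)z=0$, and hence $\cH_Pz=\cH_Sz=0$. Therefore $\cA^*z=-\cA z=0$ and $\cS^*z=-\cS z=\cP z$. The last equality gives $z^*Tz=\|z\|^2+\|\cP z\|^2>0$.

2. We begin with the usual contraction argument (cf.\ \cite{Bai10,AS}). If $M$ is PSD, then $\|(I-M)x\|\le\|(I+M)x\|$ for all $x$. Thus
\[
(I+\cS)\Gamma(I+\cS)^{-1}=(I-\cP)(I+\cP)^{-1}(I-\cS)(I+\cS)^{-1}
\]
has norm at most one, and the powers of $\Gamma$ are bounded. So the rank condition of Lemma \ref{standard} holds, and the method fails exactly when $\Gamma$ has an eigenvalue $\lambda\ne1$ with $|\lambda|=1$.

Interchanging the two factors $(I+\cS)^{-1}(I-\cP)$ and $(I+\cP)^{-1}(I-\cS)$ of $\Gamma$ preserves the spectrum. Since $T\pm\cA=(I\pm\cS)(I\pm\cP)$, the resulting matrix is $(T+\cA)^{-1}(T-\cA)$. Hence $\lambda\ne1$ lies in $\sigma(\Gamma)$ if and only if $T-\tau\cA$ is singular for $\tau=(1+\lambda)/(1-\lambda)$. As $\lambda\ne1$ runs over the unit circle, $\tau$ runs over $i\mathbb R$.

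3. The equation $Tv=\tau\cA v$ says that $\cS w=\tau\cP v-v$. Therefore
\[
w^*\cS w=(\cP v-\tau v)^*(\tau\cP v-v)=\tau\|\cP v\|^2+\bar\tau\|v\|^2-v^*\cP^*v-|\tau|^2v^*\cP v .
\]
Taking real parts gives \eqref{energy}.
\end{proof}

The next lemma eliminates $\tau$. For $F,G\in\CC^{p\times k}$, let $L(F,G)$ be the linear map
\[
W\longmapsto FWG^T-GWF^T
\]
on the space of matrices $W=W^T\in\CC^{k\times k}$. This space has dimension $\binom{k+1}{2}$.

\begin{lemma}\label{elim}
Let $F,G\in\CC^{p\times k}$ and $\dim\nul(G)=k_0$. Assume that
\begin{equation}\label{index}
Gc=0\ \text{ and }\ Fc\in\ran(G)\quad\Longrightarrow\quad c=0 .
\end{equation}
Then $\rank L(F,G)\le\binom{k+1}{2}-\binom{k_0+1}{2}$. Equality holds if and only if $F-\tau G$ has full column rank for every $\tau\in\CC$.
\end{lemma}

\begin{proof}
The symmetric matrices $W$ with $GW=0$ form a space of dimension $\binom{k_0+1}{2}$, which lies in the kernel of $L(F,G)$. This proves the inequality. It is strict exactly when the kernel contains some $W$ with $GW\ne0$.

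If $Fc=\tau Gc$ and $c\ne0$, then $Gc\ne0$ by \eqref{index}, and $W=cc^T$ is such a matrix.

Conversely, let $W$ be such a matrix, of rank $s$. Being complex symmetric, it can be written as $W=YY^T$ with $Y\in\CC^{k\times s}$ of full column rank. Put $\hat F=FY$, $\hat G=GY$ and $q=\rank\hat G\ge1$. Then
\[
[\hat F,\ \hat G]\,[\hat G,\ -\hat F]^T=0 .
\]
The two factors have equal rank and their inner dimension is $2s$. Hence $\rank[\hat F,\hat G]\le s$. The space
\[
\mathcal V=\{y\in\CC^s:\hat Fy\in\ran(\hat G)\}
\]
is the kernel of a linear map from $\CC^s$ into $\ran([\hat F,\hat G])/\ran(\hat G)$. This quotient has dimension at most $s-q$, so $\dim\mathcal V\ge q$. By \eqref{index} applied to $c=Yy$, the matrix $\hat G$ is injective on $\mathcal V$. It therefore maps $\mathcal V$ bijectively onto $\ran(\hat G)$. Consequently $(\hat G|_{\mathcal V})^{-1}\hat F$ maps the nonzero space $\mathcal V$ into itself, and has an eigenpair $(\tau,y)$. The vector $c=Yy\ne0$ satisfies $Fc=\tau Gc$.
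\end{proof}

\begin{theorem}\label{exact}
In the general setting, let the columns of $V$ form a basis of $\cK$, and put
\[
F=\begin{bmatrix}T\\ \cH_S\Sigma^{-1}\cP\end{bmatrix}V,\qquad
G=\begin{bmatrix}\cA\\ \cH_S\end{bmatrix}V .
\]
Then $\rank L(F,G)\le D$, and the following are equivalent:
\begin{enumerate}
\item the method \eqref{iter} is semi-convergent;
\item $F-\tau G$ has full column rank for every $\tau\in\CC$;
\item $\rank L(F,G)=D$.
\end{enumerate}
For $k=0$, statements 2 and 3 hold vacuously.
\end{theorem}

\begin{proof}
Suppose that the method fails, and take $v$ and $\tau$ from Lemma \ref{basic}(2). The left side of \eqref{energy} is zero, so $\cH_Pv=0$ and $\cH_Sw=0$. This means that $v=Vc$ with $c\ne0$ and $Fc=\tau Gc$. Conversely, let $Fc=\tau Gc$ with $c\ne0$ and $\tau\in\CC$. Then $v=Vc$ satisfies $Tv=\tau\cA v$, and the right side of \eqref{energy} is zero. Hence $\tau$ is imaginary and the method fails. Thus statements 1 and 2 are equivalent.

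By Lemma \ref{basic}(1), $V$ maps $\nul(G)$ bijectively onto $\nul(\cA)$, so $\dim\nul(G)=k_0$. If $Gc=0$ and $Fc\in\ran(G)$, then $z=Vc$ satisfies $\cA^*z=0$ and $Tz\in\ran(\cA)$. So $z^*Tz=0$, and $z=0$ by the same lemma. This proves \eqref{index}, and Lemma \ref{elim} gives the remaining assertions.
\end{proof}

Writing statement 2 in blocks, with $\cH_S=0$ and $Vc=[0;r]$, we obtain the following.

\begin{corollary}\label{blockform}
Let $A$ be PD and $C$ be PSD. The EPSS method fails if and only if there are $0\ne r\in\nul(C+C^*)$ and $\tau\in\CC$ such that
\begin{align}
(A_SP_\alpha^{-1}B_P^*+B_S^*P_\beta^{-1}C_P)r&=\tau B^*r,\label{b1}\\
(P_\beta-B_SP_\alpha^{-1}B_P^*+C_SP_\beta^{-1}C_P)r&=\tau Cr.\label{b2}
\end{align}
In that case $\tau=(1+\lambda)/(1-\lambda)$ for some $\lambda\in\sigma(\Gamma)\setminus\{1\}$ with $|\lambda|=1$.
\end{corollary}

Theorem 1 of \cite{MS2} follows on discarding \eqref{b1} and multiplying \eqref{b2} by $r^*$. We now use the rank condition to count the shifts for which the method fails.

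\begin{theorem}\label{finite}
In the general setting, fix an HPD matrix $Q$, and let $\cE$ be the set of all $\alpha>0$ for which the method with $\Sigma=\alpha Q$ fails.
\begin{enumerate}
\item Either $\cE=(0,\infty)$, or $\cE$ has at most $D$ elements.
\item If $Q^{-1}\cA$ has no nonzero imaginary eigenvalue, then $\cE$ has at most $D$ elements, whatever the splitting. If it has such an eigenvalue, then $\cE=(0,\infty)$ for the HSS splitting $\cP=(\cA+\cA^*)/2$.
\item For all integers $k>k_0\ge0$ there are a problem \eqref{saddle} with these nullities and an EPSS splitting for which, with $Q=I$, the set $\cE$ has exactly $D$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
1. If $D=0$, then $\cE$ is empty by Theorem \ref{exact}. Let $D\geq1$. The matrix $G$ does not depend on $\alpha$, and
\[
\alpha F=\alpha^2F_1+F_0,\qquad
F_1=\begin{bmatrix}Q\\0\end{bmatrix}V,\qquad
F_0=\begin{bmatrix}\cS Q^{-1}\cP\\ \cH_SQ^{-1}\cP\end{bmatrix}V .
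\]
Hence $\alpha L(F,G)=\alpha^2L(F_1,G)+L(F_0,G)$. In fixed bases, each $D\times D$ minor of this map is a polynomial in $\alpha^2$ of degree at most $D$. By Theorem \ref{exact}, $\alpha\in\cE$ if and only if all these minors vanish at $\alpha$. If they all vanish identically, then $\cE=(0,\infty)$. Otherwise one of them has at most $D$ positive zeros.

2. The pair $(F_1,G)$ satisfies \eqref{index}, by the argument in the proof of Theorem \ref{exact} with $Q$ in place of $T$. Suppose that $F_1c=\tau Gc$ with $v=Vc\ne0$. Then $Qv=\tau\cA v$, so $\tau\ne0$, and the second block row gives $\cH_Sv=0$. Since also $\cH_Pv=0$, the number $1/\tau=v^*\cA v/v^*Qv$ is a nonzero imaginary eigenvalue of $Q^{-1}\cA$. If there is no such eigenvalue, Lemma \ref{elim} gives $\rank L(F_1,G)=D$. One of the minors above then has degree exactly $D$ in $\alpha^2$, and so $|\cE|\le D$.

The second assertion is the known obstruction for HSS (cf.\ \cite{BGL07,Bai10}). If $\cA v=i\omega Qv$ with $v\ne0$ and real $\omega\ne0$, then $(\cA+\cA^*)v=0$. So $\cP v=0$ and $Tv=\alpha Qv=(\alpha/(i\omega))\cA v$, and Lemma \ref{basic}(2) applies for every $\alpha$.

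3. The construction and its verification are given in Example \ref{sharp}.
\end{proof}

If $\cA$ is PD, the eigenvalue condition in part 2 holds for every $Q$. So the method of \cite{MS3} then converges for all but at most $\binom{k+1}{2}$ values of $\alpha$, without the additional assumptions on the splitting used there. For saddle point problems we obtain the following.

\begin{corollary}\label{rays}
Let $A$ be PD and $C$ be PSD, and take any EPSS splitting. Fix HPD matrices $Q_1,Q_2$ and $\kappa>0$. Let $P_\alpha=\alpha Q_1$ and $P_\beta=\beta Q_2$ with $\beta=\kappa\alpha$.
\begin{enumerate}
\item The method fails for at most $D$ values of $\alpha$, provided that
\begin{equation}\label{noimag}
B^*r=0,\quad Cr=i\omega Q_2r,\quad \omega\in\mathbb R\setminus\{0\}\qquad\Longrightarrow\qquad r=0 .
\end{equation}
\item If $\nul(C+C^*)\subseteq\nul(C)$, it fails for at most $k$ values of $\alpha$.
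\end{enumerate}
\end{corollary}

\begin{proof}
Let $Q=\diag(Q_1,\kappa Q_2)$. If $\cA v=i\omega Qv$ with $\omega$ real, then $(\cA+\cA^*)v=0$. Hence $v=[0;r]$, $B^*r=0$ and $Cr=i\omega\kappa Q_2r$. Part 1 now follows from Theorem \ref{finite}.

In part 2 we have $Cr=0$ in \eqref{b2}, which becomes
\[
\kappa\alpha^2Q_2r=(B_SQ_1^{-1}B_P^*-\kappa^{-1}C_SQ_2^{-1}C_P)r .
\]
Write $r=Uc$, where the columns of $U$ form a basis of $\nul(C+C^*)$, and multiply by $(\kappa U^*Q_2U)^{-1}U^*$. This shows that $\alpha^2$ is an eigenvalue of a fixed $k\times k$ matrix.
\end{proof}

When the shift matrices vary freely, condition \eqref{noimag} is no longer needed.

\begin{theorem}\label{generic}
Let $A$ be PD and $C$ be PSD, and suppose that $B\ne0$ or $C+C^*\ne0$. For each EPSS splitting, the pairs $(P_\alpha,P_\beta)$ for which the method fails form a relatively closed subset of Lebesgue measure zero in the set of all pairs of HPD matrices. If $C$ is real, the same holds within the set of real symmetric positive definite pairs.
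\end{theorem}

\begin{proof}
We first construct an HPD matrix $Q_2$, real if $C$ is real, that satisfies \eqref{noimag}. By assumption, some $h\ne0$ is orthogonal to $\nul(B^*)\cap\nul(C+C^*)$. Put $J=(C-C^*)/2$. A vector $r$ satisfying the left side of \eqref{noimag} lies in $\nul(C+C^*)$, and hence
\begin{equation}\label{hr}
h^*r=0,\qquad Jr=i\omega Q_2r .
\end{equation}
The Schur form of $J$ (the real Schur form if $C$ is real) is block diagonal. Taking a suitable positive multiple of the identity on each block gives an HPD matrix $Q_0$, real if $C$ is real, such that the nonzero eigenvalues of $Q_0^{-1}J$ are simple. Let $y_1,\dots,y_q$ be corresponding eigenvectors. Since $Jy_j\ne0$, there is $a\in\mathbb R^m$ with $h^*a\ne0$ and $a^*Jy_j\ne0$ for all $j$. For $s>0$ put
\[
\zeta=\bigl(s-\tfrac12a^*Ja\bigr)^{-1},\qquad R=I+\zeta aa^*J .
\]
As $a^*Ja$ is imaginary,
\[
R^*JR=J+(\zeta-\bar\zeta-|\zeta|^2a^*Ja)\,Jaa^*J=J .
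\]
For large $s$, the matrix $R$ is nonsingular and $h^*Ry_j=h^*y_j+\zeta(h^*a)(a^*Jy_j)\ne0$ for all $j$. Set $Q_2=R^{-*}Q_0R^{-1}$. If $C$ is real, then $a^*Ja=0$, so $R$ and $Q_2$ are real.

The second equation in \eqref{hr} now reads $J(R^{-1}r)=i\omega Q_0(R^{-1}r)$. So $r$ is zero or a multiple of some $Ry_j$, and the first equation forces $r=0$. This proves \eqref{noimag}.

By Corollary \ref{rays}, the method is semi-convergent for some pair $(\alpha I,\alpha Q_2)$. If $D=0$ it never fails, so let $D\ge1$. The sum of the squared moduli of the $D\times D$ minors of $L(F,G)$ is a real analytic function on the open convex set of HPD pairs, and also on that of real pairs. By Theorem \ref{exact}, it vanishes exactly where the method fails. It is not identically zero, so its zero set is relatively closed and has measure zero.
\end{proof}

Some assumption on $B$ and $C$ is necessary here. If $B=0$ and $C\ne0$ is skew-Hermitian, then HSS fails for every pair of shifts, by Theorem \ref{finite}(2).

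We next determine the shifts that work regardless of the splitting. Complex splittings are allowed, as everywhere in this article.

\begin{theorem}\label{allsplit}
Let $A$ be PD, $C$ be PSD, and $P_\alpha,P_\beta$ be HPD. The method is semi-convergent for every EPSS splitting if and only if each $0\ne r\in\nul(C+C^*)$ satisfies
\begin{equation}\label{four}
r^*Cr=0\qquad\text{and}\qquad r^*(BP_\alpha^{-1}B^*+C^*P_\beta^{-1}C)r<4\,r^*P_\beta r .
\end{equation}
\end{theorem}

\begin{proof}
The scaling in the proof of Lemma \ref{basic} maps the set of skew-Hermitian matrices onto itself, so we may assume $\Sigma=I$. Then \eqref{four} says that $v^*\cA v=0$ and $\|\cA v\|<2$ for every unit vector $v\in\cK$.

Assume this, and suppose that the method fails for some splitting. By Theorem \ref{exact}, $Tv=\tau\cA v$ for a unit vector $v\in\cK$. Then $0=v^*Tv=1-(\cS v)^*\cP v$, and we reach the contradiction
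\[
1=\Re\bigl((\cS v)^*\cP v\bigr)\le\tfrac14\|\cS v+\cP v\|^2<1 .
\]

Conversely, let a unit vector $v\in\cK$ violate the condition. Put $a=\cA v$ and $v^*a=i\gamma$, where $\gamma$ is real. We choose a vector $p\ne0$ orthogonal to $v$, and a real number $t$, as follows.
\begin{itemize}
\item If $\gamma\ne0$, take a unit vector $p\perp v$ with $p^*a$ real, and let $t=(p^*a-2)/\gamma$.
\item If $\gamma=0$, then $\|a\|\ge2$. Take a real $\theta$ with $\theta(1-\theta)\|a\|^2=1$, and let $p=\theta a$ and $t=0$.
\end{itemize}
With $U=[v,\ p]$ and $Z=[a-p,\ ita-v]$, the matrix
\[
U^*Z=\begin{bmatrix}i\gamma&-t\gamma-1\\ p^*a-\|p\|^2&it\,p^*a\end{bmatrix}
\]
is skew-Hermitian in both cases. Let $U^+=(U^*U)^{-1}U^*$. Then
\[
\cS=ZU^+-(ZU^+)^*-(U^+)^*(U^*Z)U^+
\]
is skew-Hermitian and satisfies $\cS U=Z$. For $\cP=\cA-\cS$ we get $\cP v=p$ and $Tv=v+\cS p=it\cA v$. By Lemma \ref{basic}(2), the method fails for this splitting.
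\end{proof}

For $C=0$, $P_\alpha=\alpha I$ and $P_\beta=\beta I$, condition \eqref{four} reduces to $\|B\|^2<4\alpha\beta$.

Finally, we fix the splitting and ask for semi-convergence with all shifts. For Hermitian $C$, this holds if $B_P=0$ or $B_P=B$ \cite[Corollary 1]{MS2}. When only $B$ is split, the complete list is as follows.

\begin{theorem}\label{allshift}
Let $A$ be PD and $C$ be HPSD, and let $A_S=0$ and $C_S=0$. The EPSS method is semi-convergent for all HPD matrices $P_\alpha,P_\beta$ if and only if either $\nul(C)\subseteq\nul(B^*)$, or there is $\theta\in\CC\setminus(0,1)$ such that $B_P^*r=\theta B^*r$ for all $r\in\nul(C)$.
\end{theorem}

\begin{proof}
Let $0\ne r\in\nul(C)$. Equation \eqref{b1} holds with $\tau=0$, and \eqref{b2} means that $P_\alpha w=B_P^*r$ and $P_\beta r=B_Sw$ for some $w$, necessarily nonzero. An HPD matrix taking $x\ne0$ to $y$ exists if and only if $x^*y>0$; in that case $yy^*/(x^*y)+I-xx^*/\|x\|^2$ is one. So $r$ causes failure for some pair of shifts if and only if there is $w$ with
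\[
w^*B_P^*r>0\qquad\text{and}\qquad w^*B_S^*r>0 .
\]
Such a $w$ exists exactly when $B_P^*r$ and $B_S^*r$ are linearly independent, or are nonzero and positive multiples of each other. Since their sum is $B^*r$, the vector $r$ never causes failure if and only if
\begin{equation}\label{local}
B^*r=0\qquad\text{or}\qquad B_P^*r=\theta(r)B^*r\ \text{ with }\ \theta(r)\in\CC\setminus(0,1).
\end{equation}
This proves sufficiency.

For necessity, assume \eqref{local} on $\nul(C)$, and let $r,r'\in\nul(C)\setminus\nul(B^*)$. If $B^*r$ and $B^*r'$ are independent, then \eqref{local} for $r+r'$ gives $\theta(r)=\theta(r')$. Otherwise we scale $r'$ so that $B^*r'=B^*r$. Then
\[
\theta\bigl((1-s)r+sr'\bigr)=(1-s)\theta(r)+s\theta(r')\qquad(s\in\CC).
\]
This never equals $1/2$, so again $\theta(r)=\theta(r')$. Thus $\theta$ is constant on $\nul(C)\setminus\nul(B^*)$. This set is either empty or spans $\nul(C)$, which completes the proof.
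\end{proof}

\section{Examples}

The examples in this section are exact and involve no floating point computation.

\begin{example}
Let $A=I_3$, $B=\diag(2,4,0)$ and $C=0$. Take $A_S=C_S=0$, $B_P=B_S=B/2$, $P_\alpha=\alpha I$ and $P_\beta=\beta I$. Equations \eqref{b1} and \eqref{b2} become
\[
\tau B^*r=0,\qquad \diag(1,4,0)\,r=\alpha\beta r .
\]
So the method fails exactly when $\alpha\beta\in\{1,4\}$. In particular, EPSS is not unconditionally semi-convergent for every splitting. Inequality \eqref{old} does not depend on $\lambda$ here, and it holds only when $\alpha\beta>4$. It therefore misses all the semi-convergent cases with $\alpha\beta\in(0,1)\cup(1,4)$.
\end{example}

\begin{example}\label{sharp}
We prove part 3 of Theorem \ref{finite}. The idea is to make $\cK$ a hyperplane, so that every two-dimensional space of solutions meets it nontrivially. Let $d=k-k_0\ge1$ and $\mu=\alpha^2$.

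\emph{The matrices.} Define real nonzero numbers $c_s$ by the partial fraction expansion
\[
\phi(\mu)=\prod_{s=1}^{k_0+1}\frac{\mu-s}{\mu+s^2}=1-\sum_{s=1}^{k_0+1}\frac{c_s}{\mu+s^2}.
\]
Let $x\in\mathbb R^{k_0+1}$ have the entries $x_s=\sqrt{|c_s|/s}$, and let $R_0$ be the diagonal matrix with the entries $s\,\mathrm{sign}(c_s)$. For a small $\varepsilon>0$ and $j=1,\dots,d$, put $\delta_j=2^j\varepsilon$, and let $q_j$ be a real root of $\delta_jq^2-q+\delta_j^2=0$. Define the real symmetric matrices of order $k+1$
\[
R=\diag(R_0,q_1,\dots,q_d),\qquad X=\diag(xx^T,\delta_1^{-1},\dots,\delta_d^{-1}).
\]
With $h=[x;1;\dots;1]$, put
\[
\cP=hh^T+iR,\qquad \cS=i(X-R),\qquad \cA=hh^T+iX,\qquad \Sigma=\alpha I .
\]
Then $\cK=h^\perp$ has dimension $k$, and $\nul(\cA)=\{[y;0]:x^Ty=0\}$ has dimension $k_0$.

An eigenvector of $\cA$ for a nonzero imaginary eigenvalue would be orthogonal to $h$, and would be an eigenvector of $X$ for a nonzero eigenvalue. For small $\varepsilon$, the nonzero eigenvalues of $X$ are simple. Their eigenvectors are $[x;0]$ and the last $d$ coordinate vectors, and none is orthogonal to $h$. Hence $|\cE|\le D$ by Theorem \ref{finite}(2).

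\emph{A source of failure.} For $v\perp h$ we have $\alpha Tv=(\mu I+R^2-XR)v$ and $\cA v=iXv$. By Lemma \ref{basic}(2), $\sqrt\mu\in\cE$ whenever the equation
\begin{equation}\label{branch}
(\mu I+R^2)v=X(R+tI)v
\end{equation}
has a nonzero solution $v\perp h$ for some real $t$. This is certainly the case if, for some real $t$, it has two independent solutions in $\CC^{k+1}$.

By the choice of $q_j$, the $j$th of the last $d$ coordinate vectors solves \eqref{branch} for
\[
t=t_j(\mu):=\delta_j\mu-\delta_j^2 .
\]
Next, let $y=(\mu I+R_0^2)^{-1}x$. Then $x^TR_0y=1-\phi(\mu)$, and $\psi(\mu):=x^Ty$ is positive. For
\[
t=t_0(\mu):=\phi(\mu)/\psi(\mu)
\]
we have $x^T(R_0+tI)y=1$, so $[y;0]$ solves \eqref{branch}. These $d+1$ vectors are independent. Therefore $\sqrt\mu\in\cE$ whenever two of the functions $t_0,t_1,\dots,t_d$ agree at $\mu>0$.

\emph{The count.} For $1\le j<l\le d$, the lines $t_j$ and $t_l$ meet only at $\mu=\delta_j+\delta_l$. These $\binom d2$ numbers are distinct, and they lie in $(0,1/2)$ for small $\varepsilon$.

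The function $t_0$ does not depend on $\varepsilon$, and it takes nonzero values of alternating signs at $\frac12,\frac32,\dots,k_0+\frac32$. For small $\varepsilon$, the same is true of $t_0-t_j$ for each $j\geq1$. So each of these $d$ differences has at least $k_0+1$ zeros larger than $1/2$. No two of them share such a zero, because the lines do not meet there. Hence
\[
|\cE|\ge\binom d2+d(k_0+1)=\binom{k+1}{2}-\binom{k_0+1}{2}=D .
\]

\emph{The saddle point form.} Pass to an orthonormal basis whose first vector is $h/\|h\|$. Then $\cH_P=\diag(2\|h\|^2,0)$, and $\cS$ remains skew-Hermitian. So the matrices have the forms \eqref{saddle} and \eqref{blocks} with $n=1$, $m=k$, $A$ PD and $C$ skew-Hermitian. If $n\ge m$ is desired, as in \cite{MS2}, append an identity block to $A_P$ and pad $A_S$, $B_P$ and $B_S$ with zeros. This changes none of $k$, $k_0$ and $\cE$. The matrix $B$ has rank at most one, so it is rank deficient whenever $k\ge2$, and in particular in all the singular cases.
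\end{example}

\section{Conclusion}

Semi-convergence of the EPSS method, and of the same iteration for any splitting into two PSD matrices, is equivalent to a single rank condition. On a ray of shift matrices, the method fails either everywhere or at no more than $\binom{k+1}{2}-\binom{k_0+1}{2}$ points, and this number cannot be lowered. For problem \eqref{saddle} with $B\ne0$, every EPSS splitting is semi-convergent for almost all shift matrices. These results concern whether the iteration converges. They do not bound its rate, which by continuity of the spectrum becomes arbitrarily slow near an exceptional shift.

\end{document}
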